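\documentclass[leqno,12pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\oO{\overline\Omega}
\def\eps{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}

\title{Steering data with sign-changing potential to zero and to small smooth states by a controller in the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $y_t-\Delta(uy)+f(x,y)=0$ in a smooth bounded domain of $\R^d$, $d\ge2$, with $f$ globally Lipschitz in $y$ and $f(x,0)=0$. If the Green potential of a bounded initial datum changes sign, a bounded, uniformly positive scalar controller $u$ brings the solution exactly to zero in any prescribed time. For smooth $f$, one also reaches every state which is small in $C^k$ and flat at the boundary, where $k$ depends only on the domain. For $f\equiv0$ and nonzero data, the sign condition is necessary.
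\end{abstract}

\section{Introduction}

This work concerns the controlled equation
\begin{equation}\label{e1.1}
\begin{array}{ll}
\displaystyle\frac{\partial y}{\partial t}-\Delta(uy)+f(x,y)=0&\mbox{in }Q=(0,T)\times\Omega,\\[2mm]
y(0)=y_0&\mbox{in }\Omega,\\[1mm]
y=0&\mbox{on }(0,T)\times\partial\Omega,
\end{array}
\end{equation}
where $\Omega\subset\R^d$, $d\ge2$, is bounded, open, connected and of class $C^\infty$. The controller is the coefficient $u=u(t,x)$, taken in one of the classes
$$\cU=\{u\in L^\infty(Q);\ u\ge0\},\qquad \cU_+=\{u\in L^\infty(Q);\ \operatorname{ess\,inf}u>0\}.$$
Hrinca \cite{Hr} formulated the following problem.
\begin{itemize}
\item[(P)] {\it For given $y_0,y_1\in L^\infty(\Omega)$, find $u\in\cU$ for which $y(T)=y_1$.}
\end{itemize}
He considered ordered positive data, $y_0\ge y_1\ge\alpha>0$, and a threshold feedback borrowed from self-organized criticality. For nonnegative data and $f\equiv0$, problem (P) is a form of the Skorokhod embedding problem in bounded time (see \cite{AHS}, \cite{GOZ}). These approaches rest on positivity, and they leave aside the basic question of parabolic control: can the state be brought to rest?

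For the heat equation with an additive controller the answer is yes (\cite{FI}, \cite{LR}). For a multiplicative controller in the zero order term, there are results on approximate controllability (\cite{CFK}, \cite{Kh}) and on exact controllability to certain nonzero trajectories (\cite{ACU}, \cite{DPU}). However, backward uniqueness \cite{LM} prevents a bounded controller of that kind from reaching zero. It also excludes, in \eqref{e1.1}, positive controllers which are smooth on $\overline Q$. On the other hand, Miller \cite{Mi} and Mandache \cite{Ma} constructed parabolic equations with H\"older continuous {\it matrix} coefficients having {\it one particular} solution which vanishes in finite time (see also \cite{KLP}).

We show here that finite time extinction can be produced by a {\it scalar} coefficient, in every such domain, from a {\it prescribed} initial datum. For $f\equiv0$ the answer is complete:
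\begin{quote}
{\it A datum $y_0\in L^\infty(\Omega)\setminus\{0\}$ can be steered to zero if and only if $(-\Delta)^{-1}y_0$ changes sign.}
\end{quote}
The condition remains sufficient for globally Lipschitz $f$ with $f(x,0)=0$. If $f$ is also smooth, then for these data problem (P) is solvable, in any time, for all targets in a ball of $C^k_0(\oO)$, whatever their signs and zero sets. To our knowledge, no null controllability result for \eqref{e1.1} was available before.

The proof has two parts. First we show that the {\it direction} of the state can be brought close to any direction. We follow eigenfunctions of $u\Delta$ as $u$ is deformed, in the spirit of \cite{CT}, \cite{Kh}, and climb the spectrum through eigenvalue crossings, as is done in quantum control \cite{BCMS}. Then we superpose on the target an oscillation whose frequency blows up and whose amplitude vanishes as $t\to T$. The transfer to ever higher frequencies is Miller's idea. Here the oscillation also plays the part of the reference trajectory in Coron's return method \cite{Co}: it keeps $y$ away from zero on a thick set, where $u$ acts as an additive controller. The main difficulty is to prevent cancellation between the oscillation and an arbitrary target. We resolve it by a random choice of amplitudes.

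\bigskip\noindent{\bf Notation.} The norm of $L^p$ is $|\cdot|_p$. The space $H^1_0=H^1_0(\Omega)$ has the scalar product $(v,w)=\int\nabla v\cdot\nabla w\,dx$ and the norm $\|\cdot\|$. We write $G=(-\Delta)^{-1}$ and $e^{t\Delta}$ for the Green operator and the heat semigroup with Dirichlet conditions, and
$$\cW_T=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0)\subset C([0,T];H^1_0).$$
A function {\it changes sign} if its positive and negative parts are both nonzero. The space $C^k_0(\oO)$ consists of the $v\in C^k(\oO)$ whose derivatives of order $0,\dots,k$ vanish on $\partial\Omega$. It is contained in
$$C^k_\Delta(\oO)=\{v\in C^k(\oO);\ \Delta^jv=0\mbox{ on }\partial\Omega\mbox{ for }0\le2j<k\}.$$
We often write $f(y)$ for $f(\cdot,y)$.

\section{The main results}

Throughout, $f$ is measurable in $x$ and
\begin{equation}\label{e2.1}
f(x,0)=0,\qquad|f(x,r)-f(x,r')|\le L|r-r'|,\quad\forall r,r'\in\R.
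\end{equation}
No monotonicity is required.

\begin{definition}\label{d2.1}\rm Let $u\in\cU$. A function $y$ is a {\it solution} to \eqref{e1.1} if $w=Gy$ belongs to $\cW_T$, $w(0)=Gy_0$, and
\begin{equation}\label{e2.2}
w_t=u\Delta w-Gf(-\Delta w)\quad\mbox{a.e. in }Q.
\end{equation}
A controller is {\it regular} if it belongs to $\cU_+\cap C^\infty([0,T)\times\oO)$.
\end{definition}

Thus $y\in L^2(Q)\cap C([0,T];H^{-1}(\Omega))$, and \eqref{e1.1} holds against test functions in $H^2\cap H^1_0$. For $u\in\cU_+$ there is exactly one solution (Lemma \ref{l3.1}).

\begin{theorem}\label{t2.2} There is an integer $k=k(\Omega)$ with the following property. Assume \eqref{e2.1}, let $T>0$, and let $y_0\in L^\infty(\Omega)$ be such that $Gy_0$ changes sign.
\begin{itemize}
\item[\rm(a)] There is a regular controller for which $y(T)=0$.
\item[\rm(b)] If also $f\in C^\infty(\oO\times\R)$, there is $\delta>0$ such that, for every $y_1\in C^k_0(\oO)$ with $\|y_1\|_{C^k}\le\delta$, there is a regular controller for which $y(T)=y_1$.
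\end{itemize}
\end{theorem}

\begin{theorem}\label{t2.3} Let $f\equiv0$ and $y_0\in L^\infty(\Omega)\setminus\{0\}$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $Gy_0$ changes sign.
\item[\rm(ii)] For some $T>0$ and some $u\in\cU$, problem \eqref{e1.1} has a solution with $y(T)=0$.
\item[\rm(iii)] There is $\delta>0$ such that every $y_1\in C^k_\Delta(\oO)$ with $\|y_1\|_{C^k}\le\delta$ is reached, at any prescribed time $T>0$, by a regular controller.
\end{itemize}
\end{theorem}

In these theorems the upper and lower bounds of $u$ depend on the data. Local versions hold with controllers arbitrarily close to a constant.

\begin{theorem}\label{t2.4} Let $f\equiv0$, $0<\eps<1$ and $0<T\le1$. Consider only regular controllers with $|u-1|\le\eps$.
\begin{itemize}
\item[\rm(a)] The data which can be steered to zero in time $T$ contain a nonempty open subset of $L^\infty(\Omega)$.
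\item[\rm(b)] There is $k'=k'(\Omega,\eps)$ such that, for each $y_0\in L^\infty(\Omega)\setminus\{0\}$, the states reachable in time $T$ contain a neighborhood of $e^{T\Delta}y_0$ in $C^{k'}_\Delta(\oO)$.
\end{itemize}
\end{theorem}

Condition (i) holds, for instance, if $y_0\ne0$ is orthogonal to the first Dirichlet eigenfunction. It is stronger than a change of sign of $y_0$, as is seen from $y_0=-\Delta b$ with $0\le b\in C^\infty_c(\Omega)$.

Smallness of the target is needed in (iii), because $\|Gy(t)\|$ is nonincreasing. If $f(x,r)=-\gamma r$ with $\gamma>0$, however, Theorem \ref{t2.3} applied to $e^{-\gamma t}y$ shows that under (i) {\it every} $y_1\in C^k_\Delta(\oO)$ is reachable at all sufficiently large times.

For $d=1$, (i) does not imply (iii), since by Sturm's theorem the number of sign changes of $Gy(t)$ cannot increase. We do not determine the least possible $k$, and we claim the necessity of (i) only for $f\equiv0$.

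\section{Controllability of directions}

From now on we work with \eqref{e2.2} and call $w$ the state. For $f\equiv0$, $T=1$ and $u\in\cU_+$, let $S_u$ be the operator $w(0)\mapsto w(1)$ in $H^1_0$.

\begin{lemma}\label{l3.1} Let $u\in\cU_+$ and $w_0\in H^1_0$.
\begin{itemize}
\item[\rm(a)] Equation \eqref{e2.2} has a unique solution $w\in\cW_T$ with $w(0)=w_0$. If $f\equiv0$, the map $u\mapsto w$ is of class $C^1$ on $\cU_+\subset L^\infty(Q)$.
\item[\rm(b)] If $T=1$ and $L\le1$, then $\|w(1)-S_uw_0\|\le C_uL\|w_0\|$.
\item[\rm(c)] Let $J\subset(0,\infty)$ be a compact interval containing $1$ and the values of $u$. If $w(T)$ lies in a given open subset of $H^1_0$, the same holds for some controller in $1+C_c^\infty(Q)$ with values in $J$.
\end{itemize}
\end{lemma}

\begin{proof} If $z\in\cW_T$ and $z_t=u\Delta z+g-Gv$, then
\begin{equation}\label{e3.1}
\frac12\frac d{dt}\|z\|^2+\int_\Omega u|\Delta z|^2dx=-\int_\Omega g\Delta z\,dx-\int_\Omega vz\,dx.
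\end{equation}
By the method of continuity, $z\mapsto(z_t-u\Delta z,z(0))$ is therefore an isomorphism of $\cW_T$ onto $L^2(Q)\times H^1_0$. It is affine in $u$, and this gives (a) for $f\equiv0$.

For general $f$, associate with $\tilde y\in L^2(Q)$ the function $-\Delta w$, where $w_t=u\Delta w-Gf(\tilde y)$, $w(0)=w_0$. The last term of \eqref{e3.1} is at most $\eta|v|_2^2+C_\eta\|z\|^2$ for any $\eta>0$. Hence this map is a contraction in $L^2(Q;e^{-Ct}dt\,dx)$ for large $C$, and (a) follows.

For $L\le1$, Gronwall's lemma gives $|\Delta w|_{L^2(Q)}\le C_u\|w_0\|$. Applying \eqref{e3.1} to the difference of $w$ and the solution with $f\equiv0$, we get (b).

For (c), take $u_i\in1+C^\infty_c(Q)$ with values in $J$ and $u_i\to u$ a.e. Apply \eqref{e3.1} to the difference of the solutions, with coefficient $u_i$ and $g=(u_i-u)\Delta w$. Since $g\to0$ in $L^2(Q)$, Gronwall's lemma shows that the final states converge.
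\end{proof}

If $w$ solves \eqref{e2.2} on $[t_0,t_0+\tau]$ and $\kappa>0$, then $\kappa^{-1}w(t_0+\tau t)$ solves it on $[0,1]$ with
\begin{equation}\label{e3.2}
\tilde u(t,x)=\tau u(t_0+\tau t,x),\qquad\tilde f(x,r)=\tau\kappa^{-1}f(x,\kappa r).
\end{equation}
The Lipschitz constant of $\tilde f$ is $\tau L$. In particular, the set $\cS$ of all operators $S_u$ contains the linear evolutions over intervals of any length, and it is closed under composition.

\begin{proposition}\label{p3.2} If $w_0\in H^1_0$ changes sign, then the closure $\cA$ of the set $\{cSw_0;\ c>0,\ S\in\cS\}$ is all of $H^1_0$.
\end{proposition}

The set $\cA$ is a closed cone, invariant under $\cS$. Let $\cV$ be the convex set of strictly positive functions in $C(\oO)$. For $V\in\cV$, let $\lambda_1(V)<\lambda_2(V)\le\cdots$ be the eigenvalues of
$$-\Delta\phi=\lambda V\phi,\qquad\phi\in H^1_0.$$
Their reciprocals are the eigenvalues of $K_V\phi=G(V\phi)$. This operator is compact and self-adjoint in $H^1_0$, and it is norm continuous in $V$. When $\lambda_n(V)<\lambda_{n+1}(V)$, we denote by $F_n(V)$ the span of the first $n$ eigenfunctions. The orthogonal projection onto $F_n(V)$ is continuous on the open set of such $V$.

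The stationary controller $u=1/V$ multiplies an eigenfunction with eigenvalue $\lambda$ by $e^{-\lambda t}$. Renormalizing and letting $t\to\infty$, we obtain, for each $V\in\cV$:
\begin{equation}\label{e3.3}
\mbox{the lowest nonzero spectral component of any $w\in\cA\setminus\{0\}$ is in $\cA$.}
\end{equation}

\begin{lemma}\label{l3.3} Let $\phi\in\cA$ be an eigenfunction for $V$ with eigenvalue $\lambda$, and let $n$ be the number of eigenvalues not exceeding $\lambda$. If $V'$ is close enough to $V$ and $\psi\in F_n(V')$ is close enough to $\phi$, then $\psi$ is the orthogonal projection onto $F_n(V')$ of some $w\in\cA$ with $\|w-\phi\|\le1$.
\end{lemma}

\begin{proof} For small $\sigma\in L^\infty((0,1)\times\Omega)$, set $\Psi(\sigma)=e^\lambda S_{(1+\sigma)/V}\phi$. Then $\Psi(\sigma)\in\cA$ and $\Psi(0)=\phi$. Moreover, $\Psi'(0)\sigma=e^\lambda z(1)$, where
$$z_t=V^{-1}\Delta z-\lambda e^{-\lambda t}\sigma\phi,\qquad z(0)=0.$$
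Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis of $F_n(V)$. We have
$$(\Psi'(0)\sigma,\phi_j)=-\lambda\lambda_j\int_0^1\!\!\int_\Omega e^{(\lambda-\lambda_j)(1-t)}\sigma V\phi\,\phi_j\,dx\,dt.$$
Suppose that $\sum c_j\phi_j$ is orthogonal to the range of $\Psi'(0)$. Then $\sum c_j\lambda_je^{-\lambda_j(1-t)}\phi_j$ vanishes on the open set $\{\phi\ne0\}$ for all $t\in(0,1)$. So each spectral component of $\sum c_j\phi_j$ vanishes there, and elliptic unique continuation gives $c_j=0$ for all $j$.

Let $\Pi,\Pi'$ be the projections onto $F_n(V),F_n(V')$. We have shown that $\Pi\Psi'(0)$ maps some $n$-dimensional subspace of $L^\infty$ isomorphically onto $F_n(V)$. By the implicit function theorem, the equation $\Pi\Pi'\Psi(\sigma)=\Pi\psi$ has a small solution $\sigma$ in this subspace. Since $\Pi$ is injective on $F_n(V')$ for $V'$ near $V$, we get $\Pi'\Psi(\sigma)=\psi$.
\end{proof}

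The next lemma uses $d\ge2$. Its proof is a version of the sign reversal test of Longuet-Higgins \cite{LH}.

\begin{lemma}\label{l3.4} For every $n\ge2$ there is $V\in\cV$ with $\lambda_n(V)=\lambda_{n+1}(V)$.
\end{lemma}

\begin{proof} Suppose not. Then the spaces $F_n(V)$ form a vector bundle over the convex set $\cV$, so orientation is preserved along every loop in $\cV$.

Since $d\ge2$, there are continuous paths $x_1(s),\dots,x_n(s)$ in $\Omega$, $0\le s\le1$, pairwise distinct for each $s$, which exchange the first two points and leave the others fixed. Let $b(\xi)=(1-|\xi|)^+$ and let $B$ be the unit ball. For small $r>0$, define $V_s$ and $J_s:H^1_0\to L^2(B)^n$ by
$$V_s(x)=\sum_{i=1}^nb\Big(\frac{x-x_i(s)}r\Big),\qquad(J_s\phi)_i(\xi)=b(\xi)^{1/2}\phi(x_i(s)+r\xi).$$
Then $V_1=V_0$ and $K_{V_s}=r^dJ_s^*J_s$. In terms of the Green function, $J_sJ_s^*$ has the matrix kernel
$$b(\xi)^{1/2}\,G(x_i(s)+r\xi,\,x_j(s)+r\xi')\,b(\xi')^{1/2}.$$
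On compact subsets of $\Omega\times\Omega$, the Green function differs from the fundamental solution by a bounded function. Divide $J_sJ_s^*$ by $r^{2-d}$ if $d\ge3$, and by $\log(1/r)$ if $d=2$. As $r\to0$, the quotient converges in norm, uniformly in $s$, to the direct sum of $n$ copies of the operator with kernel
$$c_d\,b(\xi)^{1/2}|\xi-\xi'|^{2-d}b(\xi')^{1/2},\qquad c_d>0.$$
This operator is compact and self-adjoint, and its kernel is positive. So its largest eigenvalue is simple. Let $e$ be a corresponding eigenfunction.

Fix a small $r$. For all $s$, the $n$ largest eigenvalues of $J_sJ_s^*$ are separated from the others, and their spectral subspace is close to $(\R e)^n$. The operator $J_s$ maps the corresponding spectral subspace of $K_{V_s}$ isomorphically onto it. Hence
$$\Lambda_s\phi=\Big(\int_B(J_s\phi)_i\,e\,d\xi\Big)_{i=1}^n$$
is an isomorphism of that subspace of $K_{V_s}$ onto $\R^n$. By continuity and compactness in $s$, it is also an isomorphism of $F_n(V_s+\eta)$ onto $\R^n$ for all $s$, if the constant $\eta>0$ is small. Now $\Lambda_s$ is continuous in $s$, and $\Lambda_1$ is $\Lambda_0$ followed by a transposition of coordinates. So the loop $V_s+\eta$ reverses orientation, a contradiction.
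\end{proof}

\begin{proof}[Proof of Proposition \ref{p3.2}] Let $\cV_j$ be the set of $V\in\cV$ for which $\cA$ contains an eigenfunction with eigenvalue $\lambda_j(V)$.

{\it Step 1. $\cV_j\ne\emptyset$ for some $j\ge2$.} For small $t>0$, the continuous function $w=e^{t\Delta}w_0\in\cA$ changes sign. Let $\phi_V$ be the positive first eigenfunction of norm one. The function
$$V\mapsto(w,\phi_V)=\lambda_1(V)\int_\Omega Vw\phi_V\,dx$$
is continuous. Take a nonzero continuous $b\ge0$ supported in $\{w>0\}$, and $V=b+\eta$. Along a sequence $\eta\downarrow0$, $\phi_V$ converges in $L^2$ to some $\phi\ge0$ with $\int b\phi^2dx=\|K_b\|>0$. Hence $(w,\phi_V)>0$ for some $V$. In the same way it is negative for another $V$. So it vanishes for some $V\in\cV$, and \eqref{e3.3} applies.

{\it Step 2. Each $\cV_j$ is empty or equal to $\cV$.} By \eqref{e3.3} and Lemma \ref{l3.3} with $V'=V$, the intersection of $\cA$ with the unit sphere of an eigenspace is open and closed in that sphere. So, if $V\in\cV_j$, then $\cA$ contains $\phi$ or $-\phi$ for every eigenfunction $\phi$ belonging to $\lambda_j(V)$.

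Let $V_i\to V$ in $\cV$, and let $\psi_i$ be unit eigenfunctions for $\lambda_j(V_i)$. A subsequence converges in $H^1_0$ to a unit eigenfunction $\phi$ for $\lambda_j(V)$. This shows that $\cV_j$ is closed. If $V\in\cV_j$, we may change signs so that $\phi\in\cA$. Then Lemma \ref{l3.3} and \eqref{e3.3} give $\psi_i\in\cA$ for large $i$ in the subsequence. So $\cV_j$ is also open in the connected set $\cV$.

{\it Step 3.} By Lemma \ref{l3.4}, if $j\ge2$ and $\cV_j=\cV$, then $\cV_{j+1}\ne\emptyset$. Hence $\cV_j=\cV$ for all large $j$. In particular, $\cA$ contains eigenfunctions of $-\Delta$ with arbitrarily large eigenvalues.

Let $\chi$ be a linear combination of eigenfunctions of $-\Delta$ with eigenvalues less than $\mu$. Take an eigenfunction $\phi\in\cA$ with eigenvalue $\lambda>\mu$. As $t\to\infty$, we have $e^{-\mu t}e^{-t\Delta}\chi\to0$. So Lemma \ref{l3.3}, with $V'=V=1$, gives for large $t$ a bounded family $w^t\in\cA$ with projections $\phi+e^{-\mu t}e^{-t\Delta}\chi$. Then
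$$\cA\ni e^{\mu t}e^{t\Delta}w^t=\chi+O(e^{(\mu-\lambda)t}).$$
Thus $\chi\in\cA$, and such functions $\chi$ are dense in $H^1_0$.
\end{proof}

\section{Additive controllers on thick sets}

Let $D=\rho^{-1}\Omega$. Functions on $D$ are extended by zero. We use the uniformly local norms
$$[v]=\sup_{a\in\R^d}\|v\|_{H^1(B(a,1))},\qquad\nn g=\sup_{a\in\R^d}|g|_{L^2((0,1)\times B(a,1))}.$$
A cube $q=j+(0,1)^d$, $j\in\mathbb Z^d$, is {\it interior} if its distance from $\R^d\setminus D$ is at least $1$. By the interior ball condition, there is $\rho_*=\rho_*(\Omega)>0$ such that, for $\rho\le\rho_*$, each $x\in D$ is within distance $\sqrt d+1$ of an interior cube $q(x)$. A measurable set $E\subset(0,1)\times D$ is {\it thick} if it fills at least a quarter of $(\frac13,\frac23)\times q$ for each interior cube $q$.

Control from measurable sets and from thick sets is studied in \cite{AEWZ}, \cite{EV}, \cite{WWZZ}. We need only an approximate statement, but it must be uniform in $\rho$.

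\begin{lemma}\label{l4.1} Let $0<\rho\le\rho_*$, and let $z$ solve $z_t-\Delta z=g$ in $(0,1)\times D$ with Dirichlet conditions, $g\in L^2$ and $z(0)=z_0\in H^1_0(D)$.
\begin{itemize}
\item[\rm(a)] We have $[z(1)]+\nn{\Delta z}\le C([z_0]+\nn g)$, with $C=C(d)$.
\item[\rm(b)] For each $\eta>0$ there is $C_\eta=C(\Omega,\eta)$ such that, for every thick $E$ and every $z_0$, one can choose $g=h$ vanishing outside $E$ with
$$|h|_\infty\le C_\eta[z_0],\qquad[z(1)]\le\eta[z_0].$$
\end{itemize}
\end{lemma}

\begin{proof} (a) Let $\omega=e^{-|x-a|}$, so that $|\nabla\omega|\le\omega$. Multiplication by $(z+z_t)\omega$ gives
\begin{equation}\label{e4.1}
\frac d{dt}\int_D(z^2+|\nabla z|^2)\omega+\int_Dz_t^2\omega\le C\int_D(z^2+|\nabla z|^2+g^2)\omega.
\end{equation}
Apply Gronwall's lemma and take the supremum over $a$.

(b) The Dirichlet heat kernel is dominated by the Gaussian kernel $\Gamma$. Also, for $g=0$, multiplication by $z\omega$ bounds $\int_0^{1/3}\!\int_D(z^2+|\nabla z|^2)\omega$ by $C|z(0)|_\infty^2$, and we may then use \eqref{e4.1} from a suitable intermediate time. These two facts yield
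\begin{equation}\label{e4.2}
|e^{\Delta/3}v|_\infty\le C[v],\qquad[e^{\Delta/3}v]\le C|v|_\infty.
\end{equation}

Let $E^*=\{(t,x);\ 0<t<\frac13,\ (\frac23-t,x)\in E\}$. We claim that, for all $p_0\in L^1(D)$ and $x\in D$, the function $p(t)=e^{t\Delta}p_0$ satisfies
\begin{equation}\label{e4.3}
|p(\tfrac13,x)|\le C_\eta\int_{E^*\cap(\R\times q(x))}|p|+\eta\int_De^{-|x-x'|}|p_0(x')|\,dx'.
\end{equation}
Suppose that this fails with $C_\eta=i$ for data indexed by $i=1,2,\dots$ Translate $x$ to the origin and normalize the last integral to $1$. Gaussian domination gives
$$|p_i(t,x)|\le Ct^{-d/2}e^{|x|},\qquad0<t\le1.$$
So $\eta<|p_i(\frac13,0)|\le C$, and $\int_{E_i}|p_i|\to0$ for sets $E_i\subset(0,\frac13)\times q_i$ of measure at least $\frac1{12}$.

Along a subsequence, the translated domains $D_i$ converge to a connected open set $D_\infty$, which is a similar copy of $\Omega$, a half-space, or $\R^d$. This means that compact subsets of $D_\infty$ eventually lie in $D_i$, and compact subsets of $\R^d\setminus\overline{D_\infty}$ eventually lie outside $D_i$. We may also assume that the cubes $q_i$ converge to a cube whose closure lies in $D_\infty$, and that $p_i$ converges locally uniformly in $(0,1)\times D_\infty$ to a caloric function $p$.

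For large $i$, the sets $E_i\cap\{t\ge\frac1{24}\}$ lie in a fixed compact subset of $(0,\frac13]\times D_\infty$. Their measures are at least $\frac1{24}$, and the integrals of $|p|$ over them tend to zero. Hence $p$ vanishes on a subset of positive measure of that compact set. By Fubini's theorem and analyticity in $x$, we have $p(t_*,\cdot)=0$ in $D_\infty$ for some $t_*\in(0,\frac13)$. Thus $p_i(t_*,\cdot)\to0$ a.e. in $\R^d$. By dominated convergence,
$$|p_i(\tfrac13,0)|\le\int_{\R^d}\Gamma(\tfrac13-t_*,x)|p_i(t_*,x)|\,dx\to0.$$
This contradiction proves \eqref{e4.3}.

Integrating \eqref{e4.3} in $x$ and renaming $\eta$, we get
$$|p(\tfrac13)|_1\le C_\eta|p|_{L^1(E^*)}+\eta|p_0|_1.$$
Let $\zeta=e^{\Delta/3}z_0$. By the Hahn--Banach theorem in $L^1(E^*)\times L^1(D)$, there are $h^*$ and $v$ with $|h^*|_\infty\le C_\eta|\zeta|_\infty$, $|v|_\infty\le\eta|\zeta|_\infty$ and
$$\int_D\zeta\,p(\tfrac13)+\int_{E^*}h^*p=\int_Dvp_0,\qquad\forall p_0\in L^1(D).$$
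Extend $h^*$ by zero and put $h(t)=h^*(\frac23-t)$. The last identity says that $z(\frac23)=v$. Now \eqref{e4.2} gives (b), after renaming $\eta$ once more.
\end{proof}

\section{Reaching the target}

Fix $T_0\in(0,1]$. Let $\ell$ be a large integer, and set $R=\ell^2$, $m=R^4$. In this section, constants denoted by $c$ and $C$ depend only on $\Omega$, and in particular not on $\ell$ or $T_0$. For $0\le t<T_0$, put
$$\theta(t)=\Big(1-\frac t{T_0}\Big)^m,\qquad\rho(t)=\Big(\frac{T_0-t}m\Big)^{1/2},\qquad A(t)=\frac{\theta(t)}{\rho(t)^2}=-\theta'(t).$$
Let $t_n=T_0-T_0(1-\frac1m)^n$, $n\ge0$, and let $\theta_n,\rho_n,A_n$ be the values of these functions at $t_n$. For large $\ell$,
\begin{equation}\label{e5.1}
\begin{array}{c}
t_{n+1}-t_n=\rho_n^2,\qquad\frac12\rho_n\le\rho_{n+1}\le\rho_n\le R^{-2}\le\rho_*,\\[2mm]
\frac14\theta_n\le\theta_{n+1}\le e^{-1}\theta_n,\qquad\frac14A_n\le A\le A_n\ \mbox{ on }[t_n,t_{n+1}].
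\end{array}
\end{equation}
The $n$-th {\it scaling} is the map $(t,x)\mapsto(t_n+\rho_n^2t,\rho_nx)$ on $(0,1)\times\rho_n^{-1}\Omega$. We write $v^{(n)}$ for the composition of $v$ with it. A {\it cell} is the image, under the $n$-th scaling for some $n$, of $(\frac13,\frac23)\times q$, where $q$ is an interior cube of $\rho_n^{-1}\Omega$.

The next lemma provides the oscillation. Its point is that the error, of order $\ell^{-2}$, is much smaller than the lower bound, of order $\ell^{-1}$, whatever the function $Y$. The way in which cancellation is avoided is related to Donaldson's quantitative transversality \cite{Do}.

\begin{lemma}\label{l5.1} For $\ell\ge\ell_0(\Omega)$ there is a finite set $\cF\subset C^\infty(\oO)\cap H^1_0$ with the following property. For every measurable real function $Y$ on $(0,T_0)\times\Omega$, there is $\Phi\in C^\infty([0,T_0)\times\oO)$, vanishing on $\partial\Omega$, such that $\Phi(0)\in\cF$,
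\begin{equation}\label{e5.2}
|\Phi|\le C\theta,\qquad|\Delta\Phi|\le CA,\qquad|\Phi_t-\Delta\Phi|\le C\ell^{-2}A,
\end{equation}
and the set $E=\{|Y-\Delta\Phi|\ge c\,\ell^{-1}A\}$ fills at least a quarter of every cell.
\end{lemma}

\begin{proof} {\it Step 1. Cut-off functions.} Let $\vartheta=-\log\theta$. Then $\vartheta'=\rho^{-2}$, $\rho=\rho_0e^{-\vartheta/(2m)}$, and the increment of $\vartheta$ on each $[t_n,t_{n+1}]$ lies between $1$ and $2$. For $j\ge0$, let $r_j$ be the value of $\rho$ when $\vartheta=jR$, and let $Z_j$ be a maximal $Rr_j$-separated subset of $\oO$. Fix $\chi\in C_c^\infty(-3,3)$ with $\chi=1$ on $[-2,2]$. For $\nu=(j,a)$, $a\in Z_j$, set
$$\chi_\nu(t,x)=\chi\Big(\frac{\vartheta(t)}R-j\Big)\,\chi\Big(\frac{|x-a|}{Rr_j}\Big).$$
We have $Rr_j\le R^{-1}$ and, on the support of $\chi_\nu$,
\begin{equation}\label{e5.3}
|r_j/\rho-1|+\rho^2|\partial_t\chi_\nu|+\rho|\nabla\chi_\nu|+\rho^2|\Delta\chi_\nu|\le C/R.
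\end{equation}
For large $R$, every cell is contained in some set $\{\chi_\nu=1\}$. Each point and each cell meets at most $C$ of the supports, and each support meets at most $CR^{d+1}$ cells.

{\it Step 2. Waves.} If the closed ball $\overline B(a,3Rr_j)$ does not meet $\partial\Omega$, let $X_\nu=x_1$ and $X'_\nu=x_2$. Otherwise, let $X'_\nu$ be the signed distance to $\partial\Omega$, which is smooth in this ball for large $R$, and let $X_\nu=e\cdot x$, where $e$ is a unit vector orthogonal to $\nabla X'_\nu(a)$. Here we use $d\ge2$ again. In the ball,
$$|\nabla X_\nu|=|\nabla X'_\nu|=1,\qquad|\nabla X'_\nu-\nabla X'_\nu(a)|\le C/R,\qquad|\Delta X'_\nu|\le C.$$
Put $M=2d+3$, fix $0<\alpha_1<\cdots<\alpha_M<\frac\pi2$, and define
$$H_{\nu,i}=\cos\Big(\frac{X_\nu\cos\alpha_i}{r_j}\Big)\sin\Big(\frac{X'_\nu\sin\alpha_i}{r_j}\Big),\qquad1\le i\le M.$$
The products $\chi_\nu H_{\nu,i}$ vanish on $\partial\Omega$. On the support of $\chi_\nu$,
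\begin{equation}\label{e5.4}
\rho|\nabla H_{\nu,i}|\le C,\qquad|\rho^2\Delta H_{\nu,i}+H_{\nu,i}|\le C/R.
\end{equation}
For any choice of vectors $\xi_\nu$ in $\Xi=\{\frac1\ell,\frac2\ell,\dots,1\}^M$, set
$$\Phi=\theta\sum_\nu\chi_\nu\sum_{i=1}^M\xi_{\nu,i}H_{\nu,i}.$$
By \eqref{e5.3} and \eqref{e5.4}, both $\Phi_t$ and $\Delta\Phi$ differ from $-\rho^{-2}\Phi$ by at most $CA/R$. This gives \eqref{e5.2}. Only finitely many $\chi_\nu$ are nonzero at $t=0$, so the possible values of $\Phi(0)$ form a finite set $\cF$.

{\it Step 3. Independence of the waves.} There is $c_0>0$ such that, for large $R$, for every cell contained in $\{\chi_\nu=1\}$ and every $\zeta\in\R^M\setminus\{0\}$, the inequality
\begin{equation}\label{e5.5}
\Big|\sum_i\zeta_i\,\rho^2\Delta H_{\nu,i}\Big|\le c_0|\zeta|
\end{equation}
holds on less than half of the cell.

Indeed, otherwise there are counterexamples with $R\to\infty$, $c_0\to0$ and $|\zeta|=1$. Rescale the cells to $(\frac13,\frac23)\times(0,1)^d$. By \eqref{e5.3} and \eqref{e5.4}, a subsequence of the sums in \eqref{e5.5} converges uniformly to
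$$-\sum_i\zeta_i\cos(\beta_i+x\cdot e\cos\alpha_i)\sin(\gamma_i+x\cdot e'\sin\alpha_i),$$
where $|\zeta|=1$, $\beta_i,\gamma_i\in\R$, and $e,e'$ are orthonormal. This analytic function vanishes on a set of positive measure, hence everywhere. That is impossible, because its $4M$ frequencies $\pm e\cos\alpha_i\pm e'\sin\alpha_i$ are distinct and carry coefficients of modulus $|\zeta_i|/4$.

{\it Step 4. Choice of amplitudes.} Take the $\xi_\nu$ independent and uniformly distributed in $\Xi$. Call a cell {\it bad} if $|Y-\Delta\Phi|<c_0A/(2\ell)$ on more than three quarters of it. Given a cell, choose $\nu$ with $\chi_\nu=1$ on it, and fix all the other vectors. If two different values of $\xi_\nu$ made the cell bad, their difference $\zeta$, for which $|\zeta|\ge1/\ell$, would satisfy \eqref{e5.5} on more than half of the cell. So the cell is bad with probability at most $\ell^{-M}=\ell^{-2d-3}$.

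By Step 1, this event shares variables with at most $CR^{d+1}=C\ell^{2d+2}$ of the others. We use the Lov\'asz local lemma (\cite{AS}, Chapter 5): if each of finitely many events has probability at most $p$ and is independent of the family formed by all but at most $N$ of the others, and if $ep(N+1)\le1$, then with positive probability none of them occurs. For large $\ell$, it follows that any finite family of cells admits a choice of amplitudes making none of them bad. Each cell involves finitely many $\xi_\nu$, and $\Xi$ is finite. By compactness, one choice works for all cells. We take $c=c_0/2$.
\end{proof}

We can now reach exactly the endpoint of any sufficiently accurate approximate trajectory.

\begin{proposition}\label{p5.2} Let $0<\eps<1$ and $0<T_0\le1$. There are an integer $m=m(\Omega,\eps)$, and a number $\delta_0\in(0,1)$ and a finite set $\cF\subset C^\infty(\oO)\cap H^1_0$ depending only on $\Omega,\eps,T_0$, with the following property. Let $L\le\delta_0$, and let $W\in\cW_{T_0}$ satisfy
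\begin{equation}\label{e5.6}
|W_t-\Delta W+Gf(-\Delta W)|\le\delta_0(1-t/T_0)^m.
\end{equation}
Then there is $\Phi_0\in\cF$ such that every state $w_0$ with $\|w_0-W(0)-\Phi_0\|<\delta_0$ is steered to $W(T_0)$ in time $T_0$ by a regular controller with $|u-1|\le\eps$, equal to $1$ near $t=0$.
\end{proposition}

\begin{proof} Apply Lemma \ref{l5.1} to $Y=-\Delta W$, with $\ell$ to be fixed below. Set $\Phi_0=\Phi(0)$ and $\bar w=W+\Phi$. Then
\begin{equation}\label{e5.7}
|\Delta\bar w|\ge c\,\ell^{-1}A\quad\mbox{on }E.
\end{equation}
We construct $u$ and $w$ successively on the intervals $[t_n,t_{n+1}]$ in such a way that $z=w-\bar w$ satisfies
\begin{equation}\label{e5.8}
a_n:=\theta_n^{-1}[z(t_n,\rho_n\,\cdot)]<\ell^{-3/2}.
\end{equation}
We take $\delta_0\le\ell^{-2}$ so small that $\|z(0)\|<\delta_0$ implies \eqref{e5.8} for $n=0$.

Assume \eqref{e5.8} for some $n$, and write $Z=\theta_n^{-1}z^{(n)}$, so that $[Z(0)]=a_n$. By \eqref{e5.1}, for any continuation we have $a_{n+1}\le C_1[Z(1)]$, with $C_1=C_1(d)$. The preimage of $E$ under the $n$-th scaling is thick. Let $h$ be given by Lemma \ref{l4.1}(b) for this set, the datum $Z(0)$ and $\eta=1/(2C_1)$. On $[t_n,t_{n+1}]$ define $u=1+\sigma$, where
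$$\sigma^{(n)}=\frac{A_nh}{(\Delta\bar w)^{(n)}}\ \mbox{ if }h\ne0,\qquad\sigma^{(n)}=0\ \mbox{ if }h=0.$$
Since $|h|_\infty\le C\ell^{-3/2}$, \eqref{e5.7} gives $|\sigma|\le C\ell^{-1/2}$, which is at most $\eps$ for large $\ell$.

Let $w$ solve \eqref{e2.2} with this controller. Then $z_t-\Delta z=\sigma\Delta\bar w+\mathcal R$, where
\begin{align*}
\mathcal R={}&\sigma\Delta z-(\Phi_t-\Delta\Phi)-\big(W_t-\Delta W+Gf(Y)\big)\\
&-G\big(f(Y-\Delta\Phi-\Delta z)-f(Y)\big).
\end{align*}
After scaling, this reads $Z_t-\Delta Z=h+g$, with $g=A_n^{-1}\mathcal R^{(n)}$ and $\Delta Z=A_n^{-1}(\Delta z)^{(n)}$.

The Green function of $\Omega$ is dominated by an integrable function of $x-x'$. So Minkowski's inequality gives $\nn{(Gv)^{(n)}}\le C\nn{v^{(n)}}$. Using \eqref{e5.2}, \eqref{e5.6}, $\theta\le A$ and $L\le\delta_0\le\ell^{-2}$, we find
$$\nn g\le C\ell^{-2}+C\ell^{-1/2}\nn{\Delta Z}.$$
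By Lemma \ref{l4.1}(a), $\nn{\Delta Z}\le C(\ell^{-3/2}+\nn g)$. These quantities are finite, and so $\nn g\le C\ell^{-2}$ for large $\ell$.

Now split $Z$ into the solution with data $(Z(0),h)$ and the solution with data $(0,g)$. By Lemma \ref{l4.1},
$$a_{n+1}\le C_1\big(\eta a_n+C\nn g\big)\le\tfrac12\ell^{-3/2}+C\ell^{-2}<\ell^{-3/2}$$
for large $\ell$. All the conditions on $\ell$ depend only on $\Omega$ and $\eps$, and we fix $\ell$ accordingly. By Lemma \ref{l3.1}(c), we may replace $\sigma$ by a function in $C^\infty_c((t_n,t_{n+1})\times\Omega)$, still bounded by $\eps$, for which $a_{n+1}<\ell^{-3/2}$ remains true. This completes the induction.

The resulting controller is regular on $[0,T_0)$, so $w\in\cW_{T_0}$ by Lemma \ref{l3.1}(a). Covering $\rho_n^{-1}\Omega$ by $C\rho_n^{-d}$ unit balls, we get $|z(t_n)|_2\le C\theta_na_n$. Hence $|w(t_n)-W(t_n)|_2\le C\theta_n\to0$, and $w(T_0)=W(T_0)$.
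\end{proof}

The controller just constructed is a sampled feedback. Once $W$ is given, its values on $[t_n,t_{n+1}]$ are chosen from the state at time $t_n$.

\section{The proof of Theorem \ref{t2.2}}

We first construct approximate trajectories ending at a given target.

\begin{lemma}\label{l6.1} Let $m\ge1$, $k=2m+2$ and $T_0>0$. Assume either that $f\in C^\infty(\oO\times\R)$ and $y_1\in C^k_0(\oO)$, or that $f\equiv0$ and $y_1\in C^k_\Delta(\oO)$. If $\|y_1\|_{C^k}\le1$, there is $W\in\cW_{T_0}$ with $W(0)=0$, $W(T_0)=Gy_1$ and
$$|W_t-\Delta W+Gf(-\Delta W)|\le C\|y_1\|_{C^k}(T_0-t)^m,$$
where $C$ is independent of $y_1$.
\end{lemma}

\begin{proof} Put $b_0=y_1$ and, for $0\le j<m$,
$$b_{j+1}=\Delta b_j-\frac{\partial^j}{\partial s^j}\Big|_{s=0}f\Big(x,\sum_{i=0}^jb_i\frac{s^i}{i!}\Big).$$
Consider the first case. Since $f(x,0)=0$, each term in the expansion of the last derivative contains some $b_i$ as a factor. By induction, $b_j\in C_0^{k-2j}(\oO)$, with norm at most $C\|y_1\|_{C^k}$. In the second case, $b_j=\Delta^jy_1$. In both cases $b_0,\dots,b_m$ vanish on $\partial\Omega$ and have $C^2$ norms at most $C\|y_1\|_{C^k}$.

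Take a smooth function $\chi_0$ with $\chi_0(0)=0$ and $\chi_0=1$ near $T_0$, and set
$$Y=\chi_0(t)\sum_{j=0}^mb_j\frac{(t-T_0)^j}{j!},\qquad g=Y_t-\Delta Y+f(Y).$$
The time derivatives of $g$ of order less than $m$ vanish at $T_0$, and $|\partial_t^mg|\le C\|y_1\|_{C^k}$. For $W=GY$ we have $W_t-\Delta W+Gf(Y)=Gg$. We conclude by Taylor's formula and the boundedness of $G$ in $L^\infty(\Omega)$.
\end{proof}

Let $m,\delta_0,\cF$ be given by Proposition \ref{p5.2} for $\eps=\frac12$ and $T_0=1$, and put $k=2m+2$. Let $w_0=Gy_0$, and let $\varphi$ be a second Dirichlet eigenfunction of $-\Delta$. It changes sign. We begin by selecting finitely many operators in $\cS$.

For each $\Phi_0\in\cF$, Proposition \ref{p3.2} gives $S^{\Phi_0}\in\cS$ and $\kappa>0$ with $\|\kappa^{-1}S^{\Phi_0}\varphi-\Phi_0\|<\delta_0/4$. Replacing $S^{\Phi_0}$ by $S^{\Phi_0}e^{t\Delta}$ multiplies $\kappa$ by $e^{-\lambda_2t}$. So we may use the same $\kappa$ for all $\Phi_0\in\cF$. Let $\cN$ be a closed ball in $H^1_0$ with center $\varphi$ and radius $r$ so small that all elements of $e^\Delta\cN$ change sign and
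\begin{equation}\label{e6.1}
\|\kappa^{-1}S^{\Phi_0}v-\Phi_0\|\le\delta_0/2,\qquad\forall v\in\cN,\ \Phi_0\in\cF.
\end{equation}
Apply Proposition \ref{p3.2} to $w_0$ and to each point of the compact set $e^\Delta\cN$. Passing to a finite cover, and composing with $e^\Delta$ in the second case, we get finitely many pairs $(S_i,c_i)\in\cS\times(0,\infty)$ such that
\begin{equation}\label{e6.2}
\min_i\|c_i^{-1}S_iv-\varphi\|<r/2,\qquad\forall v\in\cN\cup\{w_0\}.
\end{equation}

Divide $[0,T]$ into $N\ge3$ intervals of length $\tau=T/N$, with $\tau L\le\delta_0$. Let $S$ be any of the selected operators. By \eqref{e3.2} and Lemma \ref{l3.1}(b), there is a controller on such an interval which takes each state $v$ to within $C\tau\|v\|$ of $Sv$, with $C$ independent of $\tau$ and $v$. In view of \eqref{e6.1} and \eqref{e6.2}, we can fix $N$ so large that, for every $c>0$, each of the following can be done in one interval:
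\begin{itemize}
\item[(1)] any state in $c(\cN\cup\{w_0\})$ can be steered into the interior of $cc_i\cN$, for some $i$;
\item[(2)] for any $\Phi_0\in\cF$, any state in $c\cN$ can be steered to a state $c\kappa v$ with $\|v-\Phi_0\|<\delta_0$.
\end{itemize}
By Lemma \ref{l3.1}(c), the controllers may be taken smooth and equal to $1/\tau$ near the ends of the interval.

Use (1) on the first $N-2$ intervals. The state is then in $c\cN$ for some $c>0$ which does not depend on the target. Let $\tilde f$ be given by \eqref{e3.2} with $c\kappa$ in place of $\kappa$. Its Lipschitz constant is at most $\delta_0$.

In case (a), take $y_1=0$ and $W=0$. In case (b), take $W$ from Lemma \ref{l6.1}, applied to $\tilde f$, $T_0=1$ and the target $y_1/(c\kappa)$. If $\|y_1\|_{C^k}\le\delta$ and $\delta$ is small, then \eqref{e5.6} holds for $\tilde f$. In both cases $W(0)=0$.

Let $\Phi_0\in\cF$ be the element associated with $W$ by Proposition \ref{p5.2}. Use (2), with this $\Phi_0$, on the next interval. On the last interval use the controller of Proposition \ref{p5.2}, rescaled by \eqref{e3.2}. The resulting controller on $[0,T)$ is regular, and
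$$w(T)=c\kappa W(1)=Gy_1.$$
Hence $y(T)=y_1$.\hfill$\Box$

\section{The proofs of Theorems \ref{t2.3} and \ref{t2.4}}

\begin{proof}[Proof of Theorem \ref{t2.3}] Assume (i). The preceding proof, with the second case of Lemma \ref{l6.1}, gives (iii) for $T=1$. Other times follow by \eqref{e3.2}. Clearly, (iii) implies (ii).

Suppose now that (i) fails. Changing the sign if necessary, we may assume that the continuous function $w_0=Gy_0$ is nonnegative and nonzero. Let $u\in\cU$, and let $w\in\cW_T$ solve $w_t=u\Delta w$, $w(0)=w_0$. Choose a closed ball $\overline B(a,r)\subset\Omega$ and $c>0$ such that
$$b(x)=c\big((r^2-|x-a|^2)^+\big)^2\le w_0(x).$$
Then $b\in H^2\cap H^1_0$. Also $\Delta b\ge-Cb$, because $\Delta b$ is bounded and is nonnegative near $\partial B(a,r)$. Hence $\psi=e^{-C|u|_\infty t}b$ satisfies $\psi_t\le u\Delta\psi$, and $z=\psi-w$ satisfies
\begin{equation}\label{e7.1}
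z_t\le u\Delta z,\qquad z(0)\le0.
\end{equation}
It suffices to prove that $z(T)\le0$, since then $w(T)\ge\psi(T)$ and (ii) fails. As $u$ may vanish, we give the argument.

For $v\in H^1_0$, let $J(v)$ be half the squared distance from $v$ to the cone of nonpositive functions. The functional $J$ is convex and of class $C^1$. Its gradient $\hat v$ is the element of least norm in $\{v'\in H^1_0;\ v'\ge v\}$. If $v\in H^2\cap H^1_0$, the Lewy--Stampacchia inequality for this obstacle problem (\cite{Ro}, Chapter 5) states that
$$0\le-\Delta\hat v\le(-\Delta v)^+.$$
By convexity,
$$J(z(t))-J(z(t-s))\le\int_\Omega(-\Delta\hat z(t))\,(z(t)-z(t-s))\,dx.$$
Divide by $s$, integrate over $s<t<T$, and let $s\downarrow0$. We obtain
$$J(z(T))-J(z(0))\le\int_Q(-\Delta\hat z)\,z_t\,dx\,dt.$$
Wherever $-\Delta\hat z>0$ we have $\Delta z<0$, and so $z_t\le0$ by \eqref{e7.1}. Thus $J(z(T))\le J(z(0))=0$, that is, $z(T)\le0$.
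\end{proof}

\begin{proof}[Proof of Theorem \ref{t2.4}] For (a), apply Proposition \ref{p5.2} with $T_0=T$ and $W=0$. The set $\{y_0\in L^\infty(\Omega);\ \|Gy_0-\Phi_0\|<\delta_0\}$ is open and contains $-\Delta\Phi_0$.

For (b), let $m,\delta_0,\cF$ correspond to $\eps$ and $T_0=T/2$, and put $k'=2m+2$ and $w^*(t)=e^{t\Delta}Gy_0$. Use $u=1+\sigma$ on $(0,T_0)$. The derivative of $\sigma\mapsto w(T_0)$ at $\sigma=0$ is
$$\Lambda\sigma=\int_0^{T_0}e^{(T_0-t)\Delta}\big(\sigma\Delta w^*\big)(t)\,dt.$$
If $v\in H^1_0$ is orthogonal to the range of $\Lambda$, then $\Delta w^*(t)\cdot\Delta e^{(T_0-t)\Delta}v=0$ a.e. Both factors are analytic in $x$, and the first is not identically zero. Hence $v=0$, so the range is dense.

For each $\Phi_0\in\cF$, choose $\sigma$ with $\|\Lambda\sigma-\Phi_0\|<\delta_0/2$. Since $\cF$ is finite, there is a single $\kappa>0$ such that, for each of these choices, $|\kappa\sigma|\le\eps$ and the controller $1+\kappa\sigma$ gives
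\begin{equation}\label{e7.2}
\|\kappa^{-1}w(T_0)-\kappa^{-1}w^*(T_0)-\Phi_0\|<\delta_0.
\end{equation}
By Lemma \ref{l3.1}(c), this controller may be taken smooth and equal to $1$ near $t=T_0$.

Let $y_1$ be close to $e^{T\Delta}y_0$ in $C^{k'}_\Delta(\oO)$, and let $W_1$ be given by Lemma \ref{l6.1} for the target $\kappa^{-1}(y_1-e^{T\Delta}y_0)$. Then
$$W(t)=\kappa^{-1}w^*(T_0+t)+W_1(t)$$
satisfies \eqref{e5.6}, $W(0)=\kappa^{-1}w^*(T_0)$ and $W(T_0)=\kappa^{-1}Gy_1$. Arrange \eqref{e7.2} for the element $\Phi_0$ associated with $W$, and apply Proposition \ref{p5.2} to $\kappa^{-1}w$ on $[T_0,T]$. This gives $y(T)=y_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, arXiv:2105.05732.

\bibitem{AS} N. Alon, J.H. Spencer, {\it The Probabilistic Method}, 4th ed., Wiley, 2016.

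\bibitem{AHS} S. Ankirchner, D. Hobson, P. Strack, Finite, integrable and bounded time embeddings for diffusions, arXiv:1306.3942.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, {\it J. Eur. Math. Soc.} 16 (2014).

\bibitem{BCMS} U. Boscain, F. Chittaro, P. Mason, M. Sigalotti, Adiabatic control of the Schr\"odinger equation via conical intersections of the eigenvalues, {\it IEEE Trans. Automat. Control} 57 (2012).

\bibitem{CFK} P. Cannarsa, G. Floridia, A.Y. Khapalov, Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign, arXiv:1510.04203.

\bibitem{Co} J.-M. Coron, {\it Control and Nonlinearity}, Amer. Math. Soc., 2007.

\bibitem{CT} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, {\it SIAM J. Control Optim.} 43 (2004).

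\bibitem{Do} S.K. Donaldson, Symplectic submanifolds and almost-complex geometry, {\it J. Differential Geom.} 44 (1996).

\bibitem{DPU} A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

\bibitem{EV} M. Egidi, I. Veseli\'c, Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost, {\it Arch. Math.} 111 (2018).

\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, {\it Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GOZ} P. Gassiat, H. Oberhauser, C.Z. Zou, A free boundary characterisation of the Root barrier for Markov processes, arXiv:1905.13174.

\bibitem{Hr} I. Hrinca, Feedback exact controllability of the nonlinear diffusion equation with controller in coefficients, arXiv:2611.29131.

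\bibitem{Kh} A.Y. Khapalov, {\it Controllability of Partial Differential Equations Governed by Multiplicative Controls}, Lecture Notes in Math. 1995, Springer, 2010.

\bibitem{KLP} S. Krymskii, A. Logunov, F. Pagano, Eigenfunctions with double exponential rate of localization, arXiv:2501.15354.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, {\it Comm. Partial Differential Equations} 20 (1995).

\bibitem{LM} J.-L. Lions, B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, {\it Math. Scand.} 8 (1960).

\bibitem{LH} H.C. Longuet-Higgins, The intersection of potential energy surfaces in polyatomic molecules, {\it Proc. Roy. Soc. London A} 344 (1975).

\bibitem{Ma} N. Mandache, On a counterexample concerning unique continuation for elliptic equations in divergence form, {\it Math. Phys. Anal. Geom.} 1 (1998).

\bibitem{Mi} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, {\it Arch. Rational Mech. Anal.} 54 (1974).

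\bibitem{Ro} J.-F. Rodrigues, {\it Obstacle Problems in Mathematical Physics}, North-Holland, 1987.

\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang, Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, {\it J. Math. Pures Appl.} 126 (2019).

\end{thebibliography}

\end{document}
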